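# Strongly convergent proximal point iterations can be slow from every starting point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solodov and Svaiter made the proximal point algorithm strongly convergent by adding a projection onto two halfspaces. We show that this step can destroy linear convergence for all nonoptimal starting points and all regularization parameters in a given compact positive interval. Our operators are affine, continuous and strongly monotone, so the classical method converges linearly. For strongly convex quadratics with absolutely continuous spectrum, every exact run has relative error at least $e^{-C\sqrt k}$. Our main result concerns operators with linear part $I+K$, where $K$ is skew-adjoint and invertible, and parameters in $[\mu,\Lambda\mu]$ with $\mu$ sufficiently large. The relative error is then asymptotically of the exact order $\mu/k$, unless the initial error lies in an invariant subspace whose dimension is below a fixed bound. In infinite dimensions there may be no exceptions. This result persists under a small error tolerance, depending on the starting point, and the order $1/k$ is optimal.

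**Key words.** proximal point algorithm – Haugazeau's method – strong convergence – lower bounds – analytic continuation

## 1. Introduction

We study the inclusion

$$0\in T(x), \tag{1}$$

where $T$ is a maximal monotone operator on a real Hilbert space $\mathcal H$. With parameters $\mu_k$ bounded from above, the proximal point iterates $x^{k+1}=(I+T/\mu_k)^{-1}x^k$ converge weakly to a solution if there is one, and linearly if $T$ is strongly monotone [12]. Strong convergence can fail [5]. Solodov and Svaiter [13] restored it by projecting $x^0$ onto the intersection of two halfspaces after each proximal step. This geometric device goes back to Haugazeau [8]; see [2, 4] for its general theory. Since the projection is explicit, it is natural to ask whether the number of iterations can also be kept comparable to that of the classical method.

The closest earlier work known to us is by Pang [10]. For Haugazeau's method on linearly regular feasibility problems, he proved the rate $O(1/k)$ for the objective value and $O(k^{-1/2})$ for the iterates. He also gave an example, with two halfspaces and a particular starting point, in which the error decays no faster than $1/k$. Related lower bounds are known for the Frank–Wolfe method [3, 6]. Such examples leave open whether, on a given strongly monotone problem, a good starting point or well-tuned parameters recover the linear rate.

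We show that in general they do not. Throughout,

$$T(x)=A(x-x^*),\qquad A \text{ bounded and linear},\qquad \langle Ax,x\rangle\ge\|x\|^2 ,$$

and the parameters lie in a compact subinterval of $(0,\infty)$. The modulus one is a normalization, since $T$ and the $\mu_k$ can be scaled together. The parameters may be chosen with full knowledge of $A$ and $x^*$. We prove two lower bounds.

* If $A$ is self-adjoint with absolutely continuous spectrum and the subproblems are solved exactly, the relative error is at least $e^{-C\sqrt k}$ for every $x^0\ne x^*$, with $C$ depending on $x^0$ (Theorem 1 and Corollary 2).
* Let $A=I+K$ with $K$ skew-adjoint and invertible, as in regularized bilinear saddle point problems. Let $\mu_k\in[\mu,\Lambda\mu]$, with $\mu$ large in terms of $K$ and $\Lambda$. If $x^0-x^*$ generates a Krylov space of large enough dimension, and the tolerance is small enough in terms of $x^0$, then the relative error is asymptotically of the exact order $\mu/k$ (Theorem 2).

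In the second setting, the classical method has relative error at most $e^{-k/(1+\Lambda\mu)}$.

The main difficulty is to exclude all exceptional runs. We write the exact iterates as $x^k-x^*=r_k(A)(x^0-x^*)$ with rational functions $r_k$. We show that a run which avoids a certain slow region produces a holomorphic function $\phi$ with $\phi(A)(x^0-x^*)=0$. We then continue $\phi$ to the negative real axis, where the signs of the Lagrange multipliers prevent it from vanishing.

Several tools are borrowed. Spectral analysis of a nonlinear iteration on a linear problem goes back to Akaike [1]. The hypothesis of Theorem 1 is a local version of positive capacity in the sense of Halmos [7]. Invariant cones and series of Lyapunov–Perron type are standard in hyperbolic dynamics [9].

Section 2 recalls the algorithm and derives one-step estimates. Section 3 introduces the functions $r_k$. The lower bounds are proved in Sect. 4, and Sect. 5 discusses their limits.

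We write $P_E$ for the projection onto a closed convex set $E$. The letters $c,C$ denote positive constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. Spectra and functions of $A$ refer to the complexification of $\mathcal H$. We shall use the following classical inequality.

**Lemma 1.** [11] *If $p$ is a monic complex polynomial of degree $n\ge1$ and $\rho>0$, then $\{t\in\mathbb R : |p(t)|\le\rho^n\}$ has Lebesgue measure at most $4\rho$.*

## 2. Properties of the iterations

**Algorithm 1.** [13] Fix $x^0\in\mathcal H$ and $\sigma\in[0,1)$. Given $x^k$, pick $\mu_k>0$ and a pair $y^k$, $v^k\in T(y^k)$ such that

$$\varepsilon^k:=v^k+\mu_k(y^k-x^k)\quad\text{satisfies}\quad \|\varepsilon^k\|\le\sigma\max\{\|v^k\|,\mu_k\|y^k-x^k\|\}.$$

Set $x^{k+1}=P_{H_k\cap W_k}(x^0)$, where

$$H_k=\{z:\langle z-y^k,v^k\rangle\le0\},\qquad W_k=\{z:\langle z-x^k,x^0-x^k\rangle\le0\}.$$

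A sequence obtained in this way is a *run*. It is *exact* if $\sigma=0$. By [13, Corollary 2], the algorithm is well defined and $x^*\in H_k\cap W_k$ for all $k$.

From now on, $x^0\ne x^*$, $\sigma\le1/8$ and $0<\underline\mu\le\mu_k\le\bar\mu$. After translating and scaling, we assume that $x^*=0$ and that $a:=x^0$ has norm one. In this section, constants depend only on $\|A\|$, $\underline\mu$ and $\bar\mu$. Put

$$R_k=A(A+\mu_kI)^{-1},\qquad w^k=x^k-P_{H_k}(x^k),\qquad D^k=x^{k+1}-x^k,$$

$$h_k=1-\|a-x^k\|^2,\qquad \Delta_k=h_k-h_{k+1}.$$

The inclusion $0\in W_k$ says that $\langle a,x^k\rangle\ge\|x^k\|^2$. Since $h_k=2\langle a,x^k\rangle-\|x^k\|^2$, we get

$$\|x^k\|^2\le\langle a,x^k\rangle\le h_k\le2\|x^k\|. \tag{2}$$

**Proposition 1.** *Let $c_0=\|A\|^{-1}(1+2\|A\|/\underline\mu)^{-1}$. If $x^k\ne0$, then $w^k$ is a positive multiple of $v^k\neq0$, and*

$$\|w^k-R_kx^k\|\le4\sigma\|R_kx^k\|,\qquad \frac{\|x^k\|}{1+\mu_k}\le\|R_kx^k\|\le\frac{\|A\|}{\mu_k}\|x^k\|, \tag{3}$$

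$$\langle y^k,w^k\rangle\ge c_0\|x^k\|\|w^k\|. \tag{4}$$

*Proof.* We drop the index. The bounds on $\|Rx\|$ follow from $R^{-1}=I+\mu A^{-1}$ and $\|(A+\mu I)^{-1}\|\le1/\mu$.

We have $v=R(\mu x+\varepsilon)$ and $\|R\|\le1$, so $\|v-\mu Rx\|\le\|\varepsilon\|$. Hence

$$\|\varepsilon\|\le\sigma(\|v\|+\|\varepsilon\|)\le\sigma(\mu\|Rx\|+2\|\varepsilon\|),$$

which gives $\|\varepsilon\|\le2\sigma\mu\|Rx\|$ and $\|\varepsilon\|<\|v\|$. Since $\mu(x-y)=v-\varepsilon$, it follows that $x\notin H$ and

$$\mu w=\left(1-\frac{\langle\varepsilon,v\rangle}{\|v\|^2}\right)v .$$

Thus $\mu\|w-Rx\|\le2\|\varepsilon\|$, proving (3). Finally, $\langle y,v\rangle/\|v\|\ge\|y\|/\|A\|$ and $\|x\|\le\|y\|+2\|Ay\|/\mu$, which give (4). □

**Proposition 2.** *For every $k$ we have $\|x^{k+1}\|\ge c_0\|x^k\|>0$. There are $s_k\ge1$ and $t_k\ge0$, with $t_0=0$, such that*

$$a-x^{k+1}=s_kw^k+t_k(a-x^k), \tag{5}$$

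$$\|w^k\|^2\le\|D^k\|^2\le s_k\|w^k\|^2\le\Delta_k\le2s_k\|w^k\|^2, \tag{6}$$

$$|\langle D^k,a-x^k\rangle|\le s_k\|w^k\|^2,\qquad |1-t_k|\,\|a-x^k\|\le2s_k\|w^k\|. \tag{7}$$

*Moreover, $x^{k+1}\in\partial H_k$. If $t_k>0$, then $x^{k+1}\in\partial W_k$ and $\|D^k\|^2=s_k\|w^k\|^2$.*

*Proof.* Assume inductively that $x^k\ne0$. The optimality conditions for the projection give (5), with nonnegative multipliers and complementary slackness. If $s_k$ were zero, we would have $x^{k+1}=P_{W_k}(a)=x^k\notin H_k$. So $s_k>0$ and $x^{k+1}\in\partial H_k$, and (4) yields $\|x^{k+1}\|\ge c_0\|x^k\|$.

Drop the index and put $n=a-x^k$. Then

$$D=(1-t)n-sw,\qquad\langle D,w\rangle=-\|w\|^2,\qquad\langle D,n\rangle\le0,\qquad t\langle D,n\rangle=0.$$

Therefore $\|D\|\ge\|w\|$, and

$$\|D\|^2=s\|w\|^2+\langle D,n\rangle,\qquad \Delta=\|D\|^2-2\langle D,n\rangle=s\|w\|^2-\langle D,n\rangle .$$

These identities give (6), $s\ge1$, the first bound in (7) and the last assertion. The second bound in (7) follows from $(1-t)n=D+sw$. □

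The following upper bound, which is in the spirit of [10], limits what any example can achieve.

**Corollary 1.** *Every run satisfies $h_k\le C/(k+1)$ and $\liminf_k k\|x^k\|\le C$.*

*Proof.* By (2), (3) and (6), $\Delta_k\ge c\|x^k\|^2\ge ch_k^2/4$. So $1/h_{k+1}-1/h_k\ge c/4$. Also $\sum_{j=k}^{2k}\|x^j\|^2\le Ch_k$, so one of these terms is at most $C/k^2$. □

For lower bounds we use the distance from the solution to $\partial W_k$. For $k\ge1$ it equals

$$d_k=\frac{\langle x^k,a-x^k\rangle}{\|a-x^k\|}=\frac{h_k-\|x^k\|^2}{2\sqrt{1-h_k}}\le\|x^k\|. \tag{8}$$

**Proposition 3.** *We have $d_1\ge c_0$ and, for $k\ge1$,*

$$d_{k+1}\ge c_0d_k,\qquad \frac1{d_{k+1}}\le\frac1{d_k}+Cs_k .$$

*Proof.* Take the inner product of (5) with $x^{k+1}$. Complementary slackness and (4) give

$$d_{k+1}\|a-x^{k+1}\|\ge c_0\|x^k\|\,s_k\|w^k\|+d_k\,t_k\|a-x^k\|,$$

where the last term is absent for $k=0$. Since $\|a-x^{k+1}\|\le s_k\|w^k\|+t_k\|a-x^k\|$, we get $d_1\ge c_0$ and

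$$d_{k+1}\ge\min\{d_k,c_0\|x^k\|\}\ge c_0d_k.$$

For the last inequality we may assume that $d_{k+1}<d_k$. Both numbers are then at least $c_0\|x^k\|$. By (3) and (6), both $\|x^k\|^2$ and $\|x^{k+1}\|^2$ are at most $C\Delta_k$. Also $1-h_k\ge\|w^0\|^2\ge c$. Thus (8) gives $d_k-d_{k+1}\le C\Delta_k\le Cs_k\|x^k\|^2$. Divide by $d_kd_{k+1}$. □

## 3. The spectral recursion

Given a run, define rational functions with real coefficients by

$$g_k(\zeta)=t_k-\frac{s_k\zeta}{\zeta+\mu_k},\qquad r_0=1,\qquad r_{k+1}=g_kr_k+1-t_k .$$

By (5), the vectors $z^k=x^k-r_k(A)a$ satisfy

$$z^0=0,\qquad z^{k+1}=g_k(A)z^k-s_k(w^k-R_kx^k). \tag{9}$$

In particular, $x^k=r_k(A)a$ for exact runs. The spectrum of $A$ lies in the right half-plane, but the following information comes from the other side of the origin.

**Proposition 4.** *If $-\underline\mu<\zeta<0$, then for all $k$,*

$$r_k(\zeta)\ge1,\qquad r_{k+1}(\zeta)\ge\frac{|\zeta|}{\bar\mu}\,s_k\,r_k(\zeta).$$

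*Proof.* Use induction, the signs of the multipliers, and the identity

$$r_{k+1}(\zeta)-1=t_k\,(r_k(\zeta)-1)+\frac{s_k|\zeta|}{\mu_k-|\zeta|}\,r_k(\zeta). \qquad\square$$

## 4. Convergence rate analysis

### 4.1. The case of general $A$

**Theorem 1.** *Suppose that, for some $\gamma>0$, every real monic polynomial $p$ satisfies*

$$\|p(A)(x^0-x^*)\|\ge\gamma^{\deg p}\|x^0-x^*\|. \tag{10}$$

*Then there is $C=C(\gamma,\|A\|,\underline\mu,\bar\mu)$ such that every exact run from $x^0$ with $\mu_k\in[\underline\mu,\bar\mu]$ satisfies*

$$\|x^k-x^*\|\ge e^{-C\sqrt k}\|x^0-x^*\|\qquad\text{for all }k.$$

*Proof.* By (10), the space $\mathcal K_j=\operatorname{span}\{a,\dots,A^{j-1}a\}$ has dimension $j$. Let $\pi_j$ be the monic characteristic polynomial of the compression of $A$ to $\mathcal K_j$, with $\pi_0=1$. Its zeros have modulus at most $\|A\|$. By the Cayley–Hamilton theorem, $\pi_j(A)a\perp\mathcal K_j$. So the vectors $\pi_j(A)a$ are mutually orthogonal, and their norms are at least $\gamma^j$.

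The function $p_k(\zeta)=r_k(\zeta)\prod_{j<k}(\zeta+\mu_j)$ is a polynomial of degree at most $k$. Since $\|x^k\|\le1$, we have $\|p_k(A)a\|\le C^k$. Hence its coefficients in the basis $\pi_0,\dots,\pi_k$ have modulus at most $C^k$. Evaluating at $-\underline\mu/2$ gives $r_k(-\underline\mu/2)\le C^k$, and Proposition 4 yields

$$\sum_{j<k}\log s_j\le Ck. \tag{11}$$

Put $Y_k=\log(1/d_k)\ge0$. By Proposition 3, $Y_{k+1}-Y_k\le C\min\{1,s_ke^{-Y_k}\}$. Use the first entry of the minimum if $Y_k\le2\log s_k$. Otherwise use the second, which is then at most $e^{-Y_k/2}$. In both cases,

$$Y_{k+1}^2-Y_k^2\le C(1+\log s_k).$$

Summing and using (11), we get $Y_k^2\le Ck$. The claim follows from $\|x^k\|\ge d_k$. □

**Corollary 2.** *Suppose that $A$ is self-adjoint with purely absolutely continuous spectrum. Then the conclusion of Theorem 1 holds for every $x^0\ne x^*$, with $C$ depending also on $A$ and $x^0$. In particular, no exact run with $x^0\neq x^*$ and $\mu_k\in[\underline\mu,\bar\mu]$ converges R-linearly.*

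*Proof.* The spectral measure of $a$ has density at least some $\beta>0$ on a set of Lebesgue measure $\ell>0$. If $p$ is monic of degree $n\ge1$, Lemma 1 shows that $|p|>(\ell/8)^n$ on at least half of this set. So $\|p(A)a\|^2\ge\frac12\beta\ell(\ell/8)^{2n}$, which implies (10). □

This corollary has no finite-dimensional counterpart. If $a$ is an eigenvector of $A$, every exact run coincides with the classical proximal point sequence.

### 4.2. The case $A=I+K$

In this subsection we assume that

$$A=I+K,\qquad K^*=-K,\qquad b\|x\|\le\|Kx\|\le\bar b\|x\|\quad(x\in\mathcal H), \tag{12}$$

where $b>0$. In particular, $K$ is invertible. We take $\mu_k\in[\mu,\Lambda\mu]$ with $\mu\ge8$, put $\eta=\mu^{-1/2}$, and assume that $\sigma\le\eta^2$.

*From here on, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $b,\bar b,\Lambda$.* Constants that may also depend on $\mu$ are written $C'$. Note that $c_0\ge c$.

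By Corollary 1, there is $k_0=k_0(b,\bar b,\Lambda,\mu)$ such that $h_k\le\eta^4$, and hence $\|x^k\|\le\eta^2$, for all $k\ge k_0$. Let $P$ be the projection onto $a^\perp$, and let $B$ be the restriction of $PK$ to $a^\perp$. The operator $B$ is skew-adjoint, and

$$\|B^2V\|\ge b\|BV\|\qquad(V\in a^\perp). \tag{13}$$

To see this, put $f=K^{-1}a$ and $\xi=BV$. Then $f\perp a$, so $\langle\xi,f\rangle=\langle KV,f\rangle=-\langle V,a\rangle=0$. For some real $\lambda$ we have $B\xi=K\xi-\lambda a=K(\xi-\lambda f)$, and (13) follows.

We introduce the rescaled variables

$$\tau_k=\frac{s_k}{\mu_k},\qquad u^k=PAx^k,\qquad V_k=\frac{u^k}{\eta h_k},\qquad U_k=\|V_k\|.$$

**Proposition 5.** *Fix $\delta\in(0,1/2]$. If $\mu$ is large enough in terms of $b,\bar b,\Lambda,\delta$, then the following statements hold for $k\ge k_0$, with constants independent of $\delta$.*

1. *If $U_k\ge\delta^2$, then $\tau_k\asymp(U_k^{-1}+\eta)^2$ and*
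$$\|V_{k+1}-\hat V_k\|\le C\delta^{-4}\eta\,\tau_kU_k,\qquad\text{where }\hat V_k=(1-\tau_k)V_k-\tau_kBV_k .$$
2. *If $U_k<\delta^2$, then $\tau_k\ge c\delta^{-4}$ and $U_{k+1}\le C\sqrt{\tau_k}$.*

*Proof.* We drop the index $k$ and mark the next iterate by $+$. By (3),

$$\|w\|\asymp\eta^2\|x\|,\qquad \mu_kw=Ax+O(\eta^2\|x\|).$$

Thus (6) and (7) give

$$\|D\|^2\le\Delta\asymp\tau\eta^2\|x\|^2,\qquad |1-t|\le C\tau\|x\|. \tag{14}$$

Distinguishing $t>0$ from $t=0$, we obtain

$$\text{either}\quad\|D\|^2\asymp\tau\eta^2\|x\|^2\quad\text{or}\quad\tau\ge c\eta^{-2}. \tag{15}$$

By (5), $PD=-sPw-(1-t)Px$. By (7) and $\|D\|\le s\|w\|$,

$$\langle D,a\rangle=\langle D,a-x\rangle+\langle D,x\rangle=O(\tau\|x\|^2).$$

Since $\|x\|\le\eta^2$, it follows that

$$D=-\tau u+O(\tau\eta^2\|x\|). \tag{16}$$

Also $\|Px\|\le\|PAPx\|\le\|u\|+\|A\|h$ by (2). Consequently,

$$\|x\|\asymp h+\|u\|=h(1+\eta U). \tag{17}$$

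Suppose that $U\ge\delta^2$. By (17), $\eta\|x\|/\|u\|\asymp U^{-1}+\eta$. The remainder in (16) is therefore $O(\delta^{-2}\eta\tau\|u\|)$, and $\|D\|\asymp\tau\|u\|$ for small $\eta$. Now (14) gives $\tau\le C(U^{-1}+\eta)^2\le C\delta^{-4}$. For small $\eta$ this excludes the second alternative in (15), and the first gives the matching lower bound on $\tau$. Furthermore,

$$u^+=u+PAD=(1-\tau)u-\tau Bu+O(\delta^{-2}\eta\tau\|u\|).$$

By (2) and (14), $h^+/h=1-O(\tau\eta^2)$. Dividing by $\eta h^+$ proves the first statement.

Suppose that $U<\delta^2$, and let $\eta\le\delta^2$. Then $\|x\|\asymp h$, and (16) gives $\|D\|\le C\tau\eta\delta^2h$. Either alternative in (15) now implies $\tau\ge c\delta^{-4}$. By (14),

$$\|u^+\|\le\|u\|+\|A\|\|D\|\le C\eta\sqrt\tau\,h.$$

For small $\eta$ we have $\|x\|^2\le h/2$. Hence (8) and Proposition 3 give $h^+\ge d^+\ge c_0d\ge c_0h/4$. This proves the second statement. □

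Define

$$\mathcal T=\{V\in a^\perp:\ \delta^2\le\|V\|\le\delta^{-4},\ \ \|BV\|\ge\tfrac b2\|V\|\},$$

$$\psi(U)=\max\{\delta,\ U,\ (\delta U)^{3/2}\},\qquad m(\tau)=\sqrt{(1-\tau)^2+b^2\tau^2}.$$

The set $\mathcal T$ is the slow region. We show that a run cannot leave it, and that outside it $\psi(U_k)$ grows by a factor strictly smaller than $m(\tau_k)$.

**Proposition 6.** *There are $\delta\in(0,1/2]$ and $0<\kappa\le\min\{1/4,b/2\}$, depending only on $b,\bar b,\Lambda$, such that the following statements hold for all sufficiently large $\mu$ and all $k\ge k_0$.*

1. *If $V_k\in\mathcal T$, then $V_{k+1}\in\mathcal T$.*
2. *If $V_k\notin\mathcal T$, then $\psi(U_{k+1})\le(m(\tau_k)-\kappa\tau_k)\,\psi(U_k)$.*

*Proof.* We choose first $\delta$, then $\kappa$, and then $\eta\le\delta^4$ sufficiently small. Since $B$ is skew-adjoint, and by (13),

$$\|\hat V\|^2=(1-\tau)^2U^2+\tau^2\|BV\|^2,\qquad\|B\hat V\|\ge m(\tau)\|BV\|. \tag{18}$$

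*Case 1: $U<\delta^2$.* Here $\psi(U)=\delta$ and $\tau\ge c\delta^{-4}$. Thus

$$\frac{\psi(U^+)}{\tau\psi(U)}\le C\max\{\tau^{-1},\ \delta^{-1}\tau^{-1/2},\ \delta^{1/2}\tau^{-1/4}\}\le C\delta\le\frac b2 .$$

Since $m(\tau)\ge b\tau$, statement 2 follows.

*Case 2: $U>\delta^{-4}$.* Here $\tau\le C\delta^8$. For small $\delta$ and $\eta$, Proposition 5 and (18) give $U/2\le U^+\le(1-0.9\tau)U$. Both $U$ and $U^+$ are at least $\delta^{-3}$, so

$$\psi(U^+)/\psi(U)\le(1-0.9\tau)^{3/2}\le1-\tfrac54\tau\le m(\tau)-\tfrac14\tau .$$

*Case 3: $\delta^2\le U\le\delta^{-4}$.* Here $\tau\asymp U^{-2}$. So $\tau$ lies in a compact subinterval $J$ of $(0,\infty)$ that does not depend on $\eta$, and $V^+-\hat V\to0$ uniformly as $\eta\to0$.

If $\tau\le(1+\bar b^2)^{-1}$, then (18) gives $\|\hat V\|^2\le(1-\tau)U^2$. Otherwise $\|\hat V\|\le C\tau U\le C\delta^{-2}$. Therefore, for small $\delta$ and $\eta$,

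$$U^+\le\max\{U,\delta^{-3}\}. \tag{19}$$

Put $\tilde m(\tau)=\sqrt{(1-\tau)^2+b^2\tau^2/4}$. Since $\tilde m(\tau)\ge c\sqrt\tau$, we may choose $\delta$ so that

$$\tilde m(\tau)U\ge c\ge2\delta. \tag{20}$$

Then choose $\kappa$ so that $m(\tau)-\tilde m(\tau)\ge2\kappa\tau$ on $J$.

Suppose that $V\in\mathcal T$. By (18), $\tilde m(\tau)U\le\|\hat V\|\le\frac2b\tilde m(\tau)\|BV\|$. Hence

$$\|\hat V\|\ge2\delta,\qquad\|B\hat V\|\ge\frac{m(\tau)}{\tilde m(\tau)}\cdot\frac b2\|\hat V\|.$$

The ratio $m/\tilde m$ is bounded away from one on $J$. Together with (19), this shows that $V^+\in\mathcal T$ for small $\eta$.

Suppose that $V\notin\mathcal T$. Then $\|\hat V\|\le\tilde m(\tau)U$, so $U^+\le(m(\tau)-\kappa\tau)U$ for small $\eta$. By (20), $\delta$ obeys the same upper bound. This handles the first two entries in the definition of $\psi(U^+)$. The third matters only if $U^+>\delta^{-3}$. In that case $U^+\le U$ by (19), so $(\delta U^+)^{3/2}\le(U^+/U)\psi(U)$. Statement 2 follows. □

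We now fix these values of $\delta$ and $\kappa$. Let

$$\Gamma=\{\zeta\in\mathbb C:\ \operatorname{Re}\zeta\le1,\ \ 1+b^2\le|\zeta|^2\le1+\bar b^2\},\qquad\zeta_0=-\sqrt{1+b^2}.$$

The compact set $\Gamma$ contains $\zeta_0$ and the spectrum of $A$. It is connected, since each of its points can be rotated within $\Gamma$ to the negative real axis. Expanding the square shows that

$$|1-\tau\zeta|\ge m(\tau)\qquad(\zeta\in\Gamma,\ \tau>0). \tag{21}$$

Let $\Omega$ be the open $\kappa/4$-neighbourhood of $\Gamma$, which is also connected.

**Proposition 7.** *Let $\mu$ be sufficiently large. If $V_k\notin\mathcal T$ for all $k\ge k_0$, then there is a holomorphic function $\phi$ on $\Omega$ such that*

$$\sup_\Omega|\phi|\le C',\qquad|\phi(\zeta_0)|\ge\tfrac12,\qquad\|\phi(A)a\|\le C'\sigma. \tag{22}$$

*Proof.* For large $\mu$, the functions $g_k$ have no poles near $\Omega$, and $\zeta_0>-\mu$. By (14), on $\Omega$ we have

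$$g_k(\zeta)=1-\tau_k\zeta+(t_k-1)+\frac{\tau_k\zeta^2}{\zeta+\mu_k}=1-\tau_k\zeta+O(\tau_k\eta^2)\qquad(k\ge k_0).$$

So (21) gives, for small $\eta$,

$$|g_k|\ge m(\tau_k)-\kappa\tau_k/2\ge b\tau_k/2\qquad\text{on }\Omega .$$

Put $L_k=h_k\psi(U_k)$. We have $\tau_k\ge1/(\Lambda\mu)$, $m(\tau)\le C(1+\tau)$ and $h_{k+1}\le h_k$. Proposition 6 therefore provides $q=q(b,\bar b,\Lambda,\mu)<1$ such that

$$L_{k+1}\le q\,|g_k(\zeta)|\,L_k\qquad(\zeta\in\Omega,\ k\ge k_0).$$

By (17), $\|x^k\|\le CL_k$. By (2), $U_k\le C'h_k^{-1/2}$, so $L_k\le C'h_k^{1/4}$.

Let $k_1\ge k_0$, and put $\Pi_k=\prod_{j=k_1}^{k-1}g_j$ for $k\ge k_1$. The preceding estimates show that, on $\Omega$,

$$\frac{\|x^k\|}{|\Pi_k|}+\frac{\tau_k\|x^k\|}{|\Pi_{k+1}|}\le Cq^{k-k_1}L_{k_1}. \tag{23}$$

By (14) and (23), the limit

$$\phi=\lim_{k\to\infty}\frac{r_k}{\Pi_k}=r_{k_1}+\sum_{k\ge k_1}\frac{1-t_k}{\Pi_{k+1}}$$

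exists uniformly on $\Omega$, and $|\phi-r_{k_1}|\le C'h_{k_1}^{1/4}$. By Corollary 1, we can choose $k_1=k_1(b,\bar b,\Lambda,\mu)$ so that this bound is at most $1/2$. Proposition 4 then gives $|\phi(\zeta_0)|\ge1/2$.

For $k<k_1$ we have $\|w^k\|\ge c\eta^2c_0^k$. Also $\Delta_k\le1$, and $\|a-x^k\|\ge\|w^0\|$ if $k\ge1$. So (6) and (7) give $s_k,t_k\le C'$ for $k<k_1$. It follows that $|r_{k_1}|\le C'$ on $\Omega$, which proves the first bound in (22). By (3) and (9), it also follows that $\|z^{k_1}\|\le C'\sigma$.

Since $A$ is normal, $\|F(A)\|\le\max_\Gamma|F|$ for every $F$ holomorphic on $\Omega$. The last term in (9) has norm at most $C\sigma\tau_k\|x^k\|$. Multiply (9) by $\Pi_{k+1}(A)^{-1}$, sum, and use (23) to obtain

$$\|\Pi_k(A)^{-1}z^k\|\le C'\sigma\qquad(k\ge k_1).$$

By (23) again, $\Pi_k(A)^{-1}x^k\to0$. Since $r_k(A)a=x^k-z^k$, we conclude that $\|\phi(A)a\|\le C'\sigma$. □

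We can now prove the main result.

**Theorem 2.** *For all $0<b\le\bar b$ and $\Lambda\ge1$ there are $\mu_*,c,C>0$, and for each $\mu\ge\mu_*$ there is an integer $n$, with the following property.*

*Let $T(x)=A(x-x^*)$, where $A$ satisfies (12) on an arbitrary real Hilbert space. Suppose that the vectors $A^j(x^0-x^*)$, $0\le j\le n$, are linearly independent. Then there is $\sigma_0>0$ such that every run from $x^0$ with $\mu_k\in[\mu,\Lambda\mu]$ and $0\le\sigma\le\sigma_0$ satisfies*

$$c\mu\le\liminf_{k\to\infty}\frac{k\|x^k-x^*\|}{\|x^0-x^*\|}\le\limsup_{k\to\infty}\frac{k\|x^k-x^*\|}{\|x^0-x^*\|}\le C\mu .$$

*Proof.* Choose $\mu_*$ so that Propositions 5–7 apply. Let $\mathcal F$ be the set of holomorphic functions on $\Omega$ that satisfy the first two conditions in (22). By Montel's theorem, $\mathcal F$ is compact for locally uniform convergence. It does not contain the zero function, and $\Omega$ is connected. By compactness and Hurwitz's theorem, there is an integer $n$ such that each member of $\mathcal F$ has at most $n$ zeros in $\Gamma$. This integer depends only on $b,\bar b,\Lambda,\mu$.

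Suppose that $\phi(A)a=0$ for some $\phi\in\mathcal F$. Then the spectral measure of $a$ is concentrated on at most $n$ points, so a monic polynomial in $A$ of degree at most $n$ annihilates $a$. Taking the real parts of its coefficients contradicts the independence assumption.

Hence the continuous function $\phi\mapsto\|\phi(A)a\|$ has a positive minimum $\nu$ on $\mathcal F$. Set $\sigma_0=\min\{1/\mu,\ \nu/(2C')\}$, with $C'$ from (22).

By Proposition 7, each run with $\sigma\le\sigma_0$ has $V_k\in\mathcal T$ for some $k\ge k_0$. By Proposition 6, this remains true for all later $k$. For such $k$, Proposition 5 gives $\tau_k\asymp1$, and (17) gives $\|x^k\|\asymp h_k$. Thus $\Delta_k\asymp h_k^2/\mu$ by (14). Since $h_k\to0$, we obtain

$$\frac1{h_{k+1}}-\frac1{h_k}\asymp\frac1\mu$$

for all large $k$. Summation completes the proof. □

**Corollary 3.** *For every interval $[\underline\mu,\bar\mu]\subset(0,\infty)$ there is a bounded, linear, strongly monotone operator $T$ on a separable Hilbert space with the following property. For every $x^0\ne0$ and every choice of $\mu_k\in[\underline\mu,\bar\mu]$, the exact run satisfies*

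$$0<\liminf_k k\|x^k\|\le\limsup_k k\|x^k\|<\infty .$$

*The same holds for all inexact runs whose tolerance is below a positive threshold depending on $x^0$.*

*Proof.* On $\mathcal H=L^2(1,2)\times L^2(1,2)$, define $K(p,q)(\xi)=(\xi q(\xi),-\xi p(\xi))$. Then $A=I+K$ is the monotone operator of the saddle function

$$\int_1^2\left(\tfrac12p^2+\xi pq-\tfrac12q^2\right)d\xi,$$

and (12) holds with $b=1$ and $\bar b=2$. The operator $A$ multiplies $p+iq$ by $1-i\xi$, so every nonzero real polynomial in $A$ is injective. Theorem 2 therefore applies to every $x^0\ne0$. Take $\Lambda=\bar\mu/\underline\mu$ and $T=(\underline\mu/\mu_*)A$. □

## 5. Concluding remarks

We have shown that the projection step of [13] can reduce a linear rate to the order $1/k$, simultaneously for all nonoptimal starting points and all parameter sequences in a prescribed compact interval. By Corollary 1, no lower bound of larger order can hold for all large $k$ in our setting. By (4) and $\|v^k\|\ge\|y^k\|$, the lower bounds also apply to the proximal points and the residuals.

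Theorem 2 is independent of the dimension. Discretize the example of Corollary 3 by piecewise constant functions. The same asymptotic bounds then hold on every mesh, for every exact run whose initial error is nonzero on more than $n/2$ cells.

The results have some limits. Theorem 2 requires large $\mu$, its bounds are asymptotic, and we give no explicit values for $n$ or $\sigma_0$. For convex quadratics we exclude linear convergence but do not determine the exact rate. Finally, parameters tending to zero, which [13] permits, are not covered.
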